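# When Iterated Regularization Destroys Consistency in Density Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated regularization accelerates kernel estimation of regular density ratios. We ask whether it can also turn a consistent estimator into an inconsistent one. For kernel least-squares importance fitting (KuLSIF), it can. For the Gaussian kernel in any dimension, we construct a ratio with finite moments of all orders below two on which the $L^1$ error of KuLSIF tends to zero, while the error after any number $t\ge2$ of iterations tends to infinity. We determine the exact worst-case cost of every schedule of regularization parameters. It is finite precisely when no parameter is repeated. For the Laplace kernel on the line, the worst-case error has order $t^{1/4}$. Finally, halving the parameter at each step preserves consistency for every kernel considered and still overcomes saturation.

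## 1 Introduction

Let $P\ll Q$ be probability measures on $\mathbb R^d$, each observed through $n$ independent draws. We want to recover $\beta=dP/dQ$ in a reproducing kernel Hilbert space $\mathcal H$. Starting from $f_0=0$, iterated KuLSIF computes the empirical version of

$$f_j=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac12\int f^2\,dQ-\int f\,dP+\frac{\lambda_j}{2}\|f-f_{j-1}\|_{\mathcal H}^2,\qquad j=1,\dots,t.\tag{1}$$

We call $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_t)$ the *schedule* and write $f^{\boldsymbol\lambda}=f_t$.

**Example 1.**

- One step gives plain KuLSIF (Kanamori et al., 2012).
- The *constant* schedule $\lambda_j=\lambda$ gives the iterated KuLSIF of Nguyen et al. (2024) and Gruber et al. (2024).
- The *geometric* schedule $\lambda_j=2^{-j}$ is a nonstationary iteration in the sense of Hanke and Groetsch (1998).

Gruber et al. (2024) use the constant schedule to overcome saturation, which prevents plain KuLSIF from exploiting high regularity. They observe that iterating rarely hurts in experiments, and they recommend it whenever it is affordable. This raises a question:

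> *If KuLSIF converges on a given problem, must its iterated version converge as well?*

We measure errors in $L^1(Q)$. Every density ratio lies in this space, and $\|f-\beta\|_{L^1(Q)}$ is the largest error that the importance weight $f$ can cause in the risk of a loss bounded by one.

For $\beta\in L^2(Q)$, the answer is yes by the spectral theorem. However, square integrability already fails for two centered Gaussians with variance ratio two. We obtain the following answers beyond $L^2(Q)$.

- For smooth radial kernels, there is a pair $(P,Q)$ on which plain KuLSIF converges, while constant schedules diverge uniformly over all $t\ge2$ (Theorem 1).
- For these kernels, the worst-case cost of any schedule is given by an explicit formula (Theorem 2).
- For the Laplace kernel on $\mathbb R$, consistency holds for all pairs exactly when $t$ stays bounded. Otherwise the critical integrability class is $L\log^{1/4}L$ (Theorem 3).
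- The geometric schedule with validation converges whenever plain KuLSIF does. It also attains the non-saturating rates without knowing the regularity (Theorem 4).

## 2 Related Work

The analyses of KuLSIF and its spectral variants by Kanamori et al. (2012), Gizewski et al. (2022) and Nguyen et al. (2024) assume $\beta\in\mathcal H$. Gruber et al. (2024) impose a source condition on a risk minimizer in $\mathcal H$. Liu et al. (2026) treat unbounded ratios by truncating an estimate of a relative ratio, assuming a moment of order greater than two. We know of no earlier comparison of plain and iterated regularization outside $L^2(Q)$.

Iteration with distinct parameters is known to coincide with extrapolation of Tikhonov solutions (Groetsch and King, 1979; Hämarik et al., 2007). This gives the upper bound in Theorem 2. Our contribution there is that density ratio problems attain it. Theorem 1 borrows the Fourier comparison of summability methods (Wiener, 1932; Hardy, 1949) and realizes it by probability measures for a prescribed kernel.

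The exponent $1/4$, and the Bessel and Laguerre formulas behind it, are familiar from inverses of semigroup generators (Gomilko et al., 2007) and from the Volterra operator (Montes-Rodríguez et al., 2005). Song et al. (2013) proved the related $\ell^1$ stability of interpolation with the Laplace kernel. The rate in Theorem 4 follows the usual arguments for spectral filters and hold-out selection (Caponnetto and De Vito, 2007; Caponnetto and Yao, 2010).

## 3 Notation

**Kernels.** The kernel $k$ is continuous, $k(x,x)\le1$, and $\mathcal H$ is a dense subspace of $C_0(\mathbb R^d)$. Hence Gram matrices of distinct points are invertible, and $\mathcal H$ is dense in $L^2(Q)$. Put
$$k_x=k(x,\cdot),\qquad \mu=\int k_x\,dP,\qquad C=\int k_x\otimes k_x\,dQ.$$
Hats denote empirical versions.

**Errors.** We write $\mathcal E(\boldsymbol\lambda)=\|f^{\boldsymbol\lambda}-\beta\|_{L^1(Q)}$, and $\mathcal E(\lambda,t)$ for a constant schedule. The norm of a measure is its total variation, so $\mathcal E(\boldsymbol\lambda)=\|P-f^{\boldsymbol\lambda}Q\|$. In proofs, we use these definitions for finite measures of any mass.

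## 4 Iterated Regularization as Extrapolation

Set $h_j=1/\lambda_j$ and call $T=\sum_jh_j$ the *total time*. Solving Eq. (1) gives
$$f^{\boldsymbol\lambda}=g(C)\mu,\qquad g(\sigma)=\frac{1-R(\sigma)}{\sigma},\qquad R(\sigma)=\prod_j(1+h_j\sigma)^{-1}=\mathbb E\,e^{-S\sigma}.$$
Here $S$ is a sum of independent exponential variables with means $h_j$. In particular,
$$1-T\sigma\le R(\sigma)\le(1+T\sigma)^{-1},\qquad |\sigma R'(\sigma)|\le1,\qquad \mathbb ES^2\le2T^2.\tag{2}$$
For a fixed schedule, $f^{\boldsymbol\lambda}\in\mathcal H$ is linear in $\mu$ and continuous in $(\mu,C)$. If $Q$ has finite support, with diagonal weight matrix $D$ and Gram matrix $K$, then
$$P-f^{\boldsymbol\lambda}Q=R(DK)P.\tag{3}$$

If $\beta\in L^2(Q)$, then $\beta-f^{\boldsymbol\lambda}=R(L)\beta$, where $L$ is the integral operator of $k$ on $L^2(Q)$. This operator is injective, so Eq. (2) gives
$$\|f^{\boldsymbol\lambda}-\beta\|_{L^2(Q)}\le\|(I+TL)^{-1}\beta\|_{L^2(Q)}\to0\qquad(T\to\infty).\tag{4}$$
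Thus, at equal total time, iteration never increases the $L^2$ approximation error.

For distinct parameters, a partial fraction expansion of $R$ yields
$$f^{\boldsymbol\lambda}=\sum_jc_jf^{(\lambda_j)},\qquad c_j=\prod_{i\ne j}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)^{-1},\qquad \sum_jc_j=1.\tag{5}$$
Define $\Gamma(\boldsymbol\lambda)=\sum_j|c_j|$, and set $\Gamma(\boldsymbol\lambda)=\infty$ if two parameters coincide.

### 4.1 Parameter Choice

An *admissible grid* is a deterministic sequence of finite sets $\mathcal G_n$ of schedules with
$$\min_{\mathcal G_n}T\to\infty,\qquad \sum_{\mathcal G_n}T^2=o(n).$$
The a priori choice of Gruber et al. (2024) is an admissible one-point grid whenever their regularity index satisfies $r\ge1/2$.

**Lemma 1.** On every admissible grid and for all $P\ll Q$,
$$\max_{\boldsymbol\lambda\in\mathcal G_n}\|\hat f^{\boldsymbol\lambda}-f^{\boldsymbol\lambda}\|_{L^2(Q)}\to0\quad\text{in probability.}$$

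Population statements therefore transfer to any data-dependent choice from such a grid.

## 5 Learning Theoretic Analysis

**Assumption 1 (smooth radial kernel).** We have $k(x,y)=\kappa(|x-y|)$, where $\kappa\in C^2(\mathbb R)$ is even, satisfies $\kappa(0)=1$, tends to zero at infinity, and has unbounded support.

Examples are Gaussian kernels, inverse multiquadrics, and Matérn kernels of smoothness greater than one.

**Theorem 1.** Under Assumption 1, there are probability measures $P\ll Q$, with $\beta\in L^p(Q)$ for every $p<2$, such that
$$\lim_{\lambda\to0}\mathcal E(\lambda,1)=0\qquad\text{and}\qquad\lim_{T\to\infty}\ \inf_{t\ge2}\ \mathcal E(t/T,t)=\infty.$$
Consequently, the following limits hold in probability.

1. On every admissible grid of one-step schedules, $\max_{\mathcal G_n}\|\hat f^{\boldsymbol\lambda}-\beta\|_{L^1(Q)}\to0$.
2. On every admissible grid of constant schedules with $t\ge2$, $\min_{\mathcal G_n}\|\hat f^{\boldsymbol\lambda}-\beta\|_{L^1(Q)}\to\infty$.

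Both limits persist if the estimates are replaced by their positive parts.

So the worst plain candidate converges, while the best iterated candidate diverges. By Eq. (4), the moment range cannot be extended to $p=2$.

**Remark 1.** The mechanism is the identity $f^{(\lambda,\lambda)}=f^{(\lambda)}-\lambda\,\partial_\lambda f^{(\lambda)}$. Repeating a parameter differentiates the regularization path. Outside $L^2(Q)$, this path can converge while oscillating ever faster in $\log\lambda$.

The next result quantifies the effect for every schedule.

**Theorem 2.** Under Assumption 1, every schedule satisfies
$$\sup_{c>0}\ \sup_{P\ll Q}\ \frac{\mathcal E(c\boldsymbol\lambda)}{\sup_{\lambda>0}\mathcal E(\lambda,1)}=\Gamma(\boldsymbol\lambda).$$

A rough kernel limits the damage but does not remove it.

**Theorem 3.** Let $k(x,y)=e^{-|x-y|}$ on $\mathbb R$.

1. With absolute constants, $\ \sup_{\lambda>0}\sup_{P\ll Q}\mathcal E(\lambda,t)\asymp t^{1/4}$.
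2. Let the constant schedules $(\lambda_n,t_n)$ form an admissible one-point grid, and let $q\ge0$. The estimator is $L^1(Q)$-consistent for all pairs with $\int\beta\log^q(e+\beta)\,dQ<\infty$ if and only if $\sup_nt_n<\infty$ or $q\ge1/4$.

For $q=0$ and bounded $t_n$, this gives consistency under absolute continuity alone.

Theorem 2 suggests keeping the parameters apart. To state rates for such a schedule, we use the source and capacity conditions of Gruber et al. (2024), written for well-specified KuLSIF.

**Assumption 2 (source and capacity conditions).** For some $r\ge1/2$, $v\in\mathcal H$ and $\alpha\ge1$, we have $\beta=C^rv$ and
$$\mathrm{df}_\lambda:=\int(\beta+\beta^2)\,\|(C+\lambda)^{-1/2}k_x\|_{\mathcal H}^2\,dQ=O(\lambda^{-1/\alpha}).$$

Run the geometric schedule. Among the iterates with $\log n\le2^t\le\sqrt n/\log n$, let $\hat f$ minimize the empirical version of $\frac12\int f^2dQ-\int f\,dP$ on independent validation samples of size $n$.

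**Theorem 4.** Let $k$ be any kernel as in Section 3.

1. The geometric schedule has $\Gamma<8.3$ for every $t$.
2. If $\mathcal E(\lambda,1)\to0$ as $\lambda\to0$, then $\|\hat f-\beta\|_{L^1(Q)}\to0$ in probability.
3. Under Assumption 2, with $s=r+\frac12$,
$$\|\hat f-\beta\|_{L^2(Q)}^2=O_{\mathbb P}\big(n^{-\frac{2s\alpha}{2s\alpha+1}}\big).$$

**Remark 2.** Part 3 is the non-saturating rate of Gruber et al. (2024), obtained without knowing $r$ or $\alpha$. The same estimator is consistent on the pair of Theorem 1. With the Laplace kernel on $\mathbb R$, it is consistent on every pair.

## 6 Conclusion and Future Work

Repeating a regularization parameter can destroy the consistency of KuLSIF, already at the second step. Halving the parameter retains the gain in rate and never loses the convergence of the plain method.

These are worst-case results, and we report no experiments. The pair in Theorem 1 is discrete and has unbounded support. We do not know whether compactly supported examples exist, or what validation selects on our pair when $t=1$ competes with $t\ge2$. The corresponding question for non-quadratic Bregman divergences is also left open.

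## References

- Caponnetto, A. and De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
- Caponnetto, A. and Yao, Y. Cross-validation based adaptation for regularization operators in learning theory. *Anal. Appl.* 8, 2010.
- Gizewski, E. R. et al. On a regularization of unsupervised domain adaptation in RKHS. *Appl. Comput. Harmon. Anal.* 57, 2022.
- Gomilko, A., Zwart, H. and Tomilov, Y. Inverse operator of the generator of a $C_0$-semigroup. *Sb. Math.* 198, 2007.
- Groetsch, C. W. and King, J. T. Extrapolation and the method of regularization for generalized inverses. *J. Approx. Theory* 25, 1979.
- Gruber, L., Holzleitner, M., Lehner, J., Hochreiter, S. and Zellinger, W. Overcoming saturation in density ratio estimation by iterated regularization. *ICML*, 2024.
- Hämarik, U., Palm, R. and Raus, T. Use of extrapolation in regularization methods. *J. Inverse Ill-Posed Probl.* 15, 2007.
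- Hanke, M. and Groetsch, C. W. Nonstationary iterated Tikhonov regularization. *J. Optim. Theory Appl.* 98, 1998.
- Hardy, G. H. *Divergent Series*. Oxford, 1949.
- Kanamori, T., Suzuki, T. and Sugiyama, M. Statistical analysis of kernel-based least-squares density-ratio estimation. *Mach. Learn.* 86, 2012.
- Liskevich, V. A. and Perelmuter, M. A. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.* 123, 1995.
- Liu, R.-R., Fan, J., Shi, L. and Guo, Z.-C. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725, 2026.
- Montes-Rodríguez, A., Sánchez-Álvarez, J. and Zemánek, J. Uniform Abel–Kreiss boundedness and the extremal behaviour of the Volterra operator. *Proc. London Math. Soc.* 91, 2005.
- Nguyen, D. H., Zellinger, W. and Pereverzyev, S. On regularized Radon–Nikodym differentiation. *J. Mach. Learn. Res.* 25, 2024.
- Song, G., Zhang, H. and Hickernell, F. J. Reproducing kernel Banach spaces with the $\ell^1$ norm. *Appl. Comput. Harmon. Anal.* 34, 2013.
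- Szegő, G. *Orthogonal Polynomials*, 4th ed. AMS, 1975.
- Wiener, N. Tauberian theorems. *Ann. of Math.* 33, 1932.
- Yano, S. Notes on Fourier analysis (XXIX): An extrapolation theorem. *J. Math. Soc. Japan* 3, 1951.

## A Proof of Lemma 1

Subtracting the recursion $(I+h_jC)f_j=f_{j-1}+h_j\mu$ from its empirical version gives
$$\hat f_t-f_t=\sum_jh_j\hat R_j\xi_j,\qquad \hat R_j=\prod_{i\ge j}(I+h_i\hat C)^{-1},\qquad \xi_j=\hat\mu-\mu-(\hat C-C)f_j.\tag{6}$$
By Eq. (2), $\|f_j\|_{L^2(Q)}^2\le T$. Hence $\mathbb E\|\xi_j\|_{\mathcal H}^2\le(1+T)/n$.

The event $\Omega=\{\|\hat C-C\|\le1/(2T)\}$ fails with probability at most $4T^2/n$. Put $T_j=\sum_{i\ge j}h_i$. On $\Omega$ we have $C\preceq\hat C+1/T$, so
$$\|C^{1/2}\hat R_j\|^2\le\sup_{\sigma\ge0}\frac{\sigma+1/T}{1+T_j\sigma}\le\frac1{T_j}.$$
Since $\sum_jh_jT_j^{-1/2}\le2\sqrt T$, Minkowski's inequality gives
$$\mathbb E\big[\mathbf 1_\Omega\|\hat f_t-f_t\|_{L^2(Q)}^2\big]\le4T(1+T)/n.$$
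Markov's inequality and a union bound over $\mathcal G_n$ finish the proof. ∎

## B Proofs of Theorems 1 and 2

We first build a finite pair whose error is a prescribed linear functional of $R$.

**Lemma 2 (realization).** Under Assumption 1, a dense set of tuples $(\sigma_1,\dots,\sigma_m)\in(0,\infty)^m$, called *realizable*, has the following property. For every $a\in\mathbb R^m$ there is $B<\infty$ such that, for all large $\Theta$ and all $\gamma\in(0,1]$, there are finitely supported measures $P\ll Q$ satisfying (a)–(c). Here
$$\varepsilon=\frac1{\gamma\sqrt\Theta},\qquad F(\boldsymbol\lambda)=\Big|\sum_ia_i\big(1-R(\sigma_i/\Theta)\big)\Big|.$$

(a) $\|P\|\le B\varepsilon$, $\ \|Q\|\le\gamma+B/\Theta$, and $\int\beta^p\,dQ\le B\gamma^{-2}\Theta^{p/2-1}$ for $1\le p\le2$.

(b) For every schedule, $|\int f^{\boldsymbol\lambda}dQ|\le B\varepsilon$ and $|\mathcal E(\boldsymbol\lambda)-F(\boldsymbol\lambda)|\le B(\varepsilon+\gamma T^2/\Theta^2)$.

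(c) For every one-step schedule, $\mathcal E(\boldsymbol\lambda)\le F(\boldsymbol\lambda)+B\varepsilon$.

*Proof.* We work on a line through the origin. Put $o_x=(k_x-k_{-x})/\sqrt2$, so that $\langle o_x,o_y\rangle=\kappa(x-y)-\kappa(x+y)$.

*Step 1: the spectrum.* Choose large, widely separated $x_1,\dots,x_m>0$ with $\kappa'(x_i)\ne0$. The Gram matrix $G$ of the $o_{x_i}$ can be made arbitrarily close to $I$. For weights $w_i>0$, the nonzero eigenvalues $\sigma_i$ of
$$C_1=\sum_iw_i\,o_{x_i}\otimes o_{x_i}$$
are then arbitrarily close to the $w_i$.

For almost every $w$, each eigenvector $\sum_iz_io_{x_i}$ satisfies $\sum_iz_i\kappa'(x_i)\ne0$. Indeed, let $J$ be the support of $z$ and let $\sigma$ be the eigenvalue. Then $w_i=\sigma z_i/(Gz)_i$ for $i\in J$. If the sum vanishes, then $|J|\ge2$, and $(\sigma,z/|z|)$ ranges over a manifold of dimension $|J|-1$. Thus $(w_i)_{i\in J}$ lies in a null set.

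Fix $w$ outside these null sets. The resulting tuples $(\sigma_i)$ are dense. Let $\psi_i$ be corresponding orthonormal eigenvectors.

*Step 2: the measures.* Put $\delta=\Theta^{-1/2}$ and $\zeta=o_\delta/\delta$. As $\Theta\to\infty$, the quantity $\|\zeta\|^2=(1-\kappa(2\delta))/\delta^2$ stays bounded, and $\langle o_{x_i},\zeta\rangle\to-2\kappa'(x_i)$. By Step 1, each $\langle\psi_i,\zeta\rangle$ has a nonzero limit. Hence
$$v=\sum_i\frac{a_i\sigma_i}{\langle\psi_i,\zeta\rangle}\,\psi_i=\sum_ib_io_{x_i}$$
has bounded coefficients $b_i$. Define
$$Q(\{\pm\delta\})=\gamma/2,\qquad Q(\{\pm x_i\})=w_i/\Theta,\qquad P(\{\pm x_i\})=\varepsilon(|b_i|\pm b_i),$$
where each formula gives the mass of one point for each choice of sign. Part (a) follows directly.

*Step 3: the even part.* Reflection commutes with $C$, so the even and odd parts of $f=f^{\boldsymbol\lambda}$ decouple. The measure $\nu=f_{\rm even}Q$ satisfies
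$$\Big\|\int k_x\,d\nu\Big\|_{\mathcal H}=\|(I-R(C))\mu_{\rm even}\|_{\mathcal H}\le\|P\|.$$
The functions $k_\delta+k_{-\delta}$ and $k_{x_i}+k_{-x_i}$ have linearly independent limits as $\delta\to0$. Therefore $\|\nu\|=O(\varepsilon)$, uniformly in the schedule. This also bounds $\int f\,dQ$.

*Step 4: the odd part.* On odd functions,
$$\Theta C=C_2:=C_1+\tfrac\gamma2\,\zeta\otimes\zeta,\qquad \mu_{\rm odd}=\sqrt2\,\varepsilon v.$$
Let $\tilde g(\sigma)=(1-R(\sigma/\Theta))/\sigma$. Summing over the atoms gives
$$\|f_{\rm odd}Q\|=|\langle\tilde g(C_2)v,\zeta\rangle|+2\varepsilon\sum_iw_i|\langle\tilde g(C_2)v,o_{x_i}\rangle|.$$
Since $C_1\preceq C_2$, we have $\|C_1^{1/2}\tilde g(C_2)C_1^{1/2}\|\le1$. Both $v$ and $o_{x_i}$ are bounded elements of the range of $C_1$, so the second term is $O(\varepsilon)$. Thus, uniformly in the schedule,
$$\mathcal E(\boldsymbol\lambda)=|\langle\tilde g(C_2)v,\zeta\rangle|+O(\varepsilon),\qquad\text{while}\qquad F(\boldsymbol\lambda)=|\langle\tilde g(C_1)v,\zeta\rangle|.$$

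The representation $\tilde g(\sigma)=\mathbb E\int_0^{S/\Theta}e^{-u\sigma}du$ and Duhamel's formula give
$$\|\tilde g(C_2)-\tilde g(C_1)\|\le(T/\Theta)^2\|C_2-C_1\|.$$
This proves (b). For one step, $\tilde g(\sigma)=(\sigma+\Theta\lambda)^{-1}$, and the Sherman–Morrison formula gives
$$\langle\tilde g(C_2)v,\zeta\rangle=\frac{\langle\tilde g(C_1)v,\zeta\rangle}{1+\frac\gamma2\langle\tilde g(C_1)\zeta,\zeta\rangle}.$$
The denominator is at least one, which proves (c). ∎

**Proof of Theorem 2.** The upper bound follows from Eq. (5).

For the lower bound, consider the linearly independent functions $\lambda\mapsto\sigma/(\sigma+\lambda)$ in $C_0[0,\infty)$, indexed by $\sigma>0$. Let $N$ be the norm of the linear functional on their span that sends each of them to $1-R(\sigma)$. If $N<\infty$, the Hahn–Banach and Riesz theorems give a signed measure $\pi$ with $\|\pi\|=N$ and
$$1-R(\sigma)=\int\frac{\sigma}{\sigma+\lambda}\,d\pi(\lambda).$$
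By analytic continuation, $|1-R(\sigma)|\le N|\sigma|/|\operatorname{Im}\sigma|$ for nonreal $\sigma$. This excludes multiple poles of $R$, so the parameters are distinct. Uniqueness of the Stieltjes transform then gives $\pi=\sum_jc_j\delta_{\lambda_j}$. In all cases, therefore, $N\ge\Gamma(\boldsymbol\lambda)$.

Given $\Gamma'<\Gamma(\boldsymbol\lambda)$, choose $(\sigma_i,a_i)$ with
$$\sup_{\lambda\ge0}\Big|\sum_i\frac{a_i\sigma_i}{\sigma_i+\lambda}\Big|<1,\qquad\Big|\sum_ia_i(1-R(\sigma_i))\Big|>\Gamma'.$$
Both inequalities survive a small perturbation that makes $(\sigma_i)$ realizable. Apply Lemma 2 with $\gamma=\Theta^{-1/4}$. For large $\Theta$, all one-step errors are below one, and $\mathcal E(\boldsymbol\lambda/\Theta)>\Gamma'$.

Finally, normalize the measures. Rescaling $P$ leaves the ratio of errors unchanged. Rescaling $Q$ and all parameters by the same factor leaves $f^{\boldsymbol\lambda}Q$ unchanged. ∎

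Theorem 1 requires a functional that is large for all $t\ge2$ at once, and a way to combine many scales.

**Lemma 3 (oscillating profiles).** For every $M>0$ there are a realizable tuple $(\sigma_i)$ and coefficients with $\sum_ia_i=0$ such that
$$u_t(x)=\sum_ia_i(1+\sigma_ie^x/t)^{-t}$$
satisfies $\|u_1\|_{L^1(\mathbb R)}<1/M$ and $\inf_{t\ge2}\|u_t\|_{L^1(\mathbb R)}>M$.

*Proof.* We have $u_t=A*p_t$, where
$$A(x)=\sum_ia_i\mathbf 1\{x<-\log\sigma_i\},\qquad p_t(x)=e^x(1+e^x/t)^{-t-1}.$$
Each $p_t$ is a probability density, and $A$ can be any compactly supported step function. Euler's beta integral gives
$$|\mathcal Fp_t(\omega)|=\frac{\pi\omega}{\sinh\pi\omega}\prod_{l=1}^{t-1}\Big(1+\frac{\omega^2}{l^2}\Big)^{1/2}.$$
Thus $\mathcal Fp_1$ has no zeros, and $|\mathcal Fp_t(\omega)|\ge|\omega|\,|\mathcal Fp_1(\omega)|$ for all $t\ge2$.

Wiener's theorem states that $L^1(\mathbb R)*p$ is dense in $L^1(\mathbb R)$ whenever $p\in L^1(\mathbb R)$ has a nowhere vanishing Fourier transform. Hence the possible functions $u_1$ are dense.

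Fix $\omega=4M^2$. By approximating a narrow bump, choose $A$ with $\|u_1\|_1<1$ and $|\mathcal Fu_1(\omega)|>1/2$. Then $\|u_t\|_1\ge|\mathcal Fu_t(\omega)|\ge2M^2$ for all $t\ge2$. Divide $a$ by $M$. A small perturbation of the $\sigma_i$ changes $A$, and hence all $u_t$, uniformly little in $L^1$. So the tuple can be made realizable. ∎

**Lemma 4 (gluing).** Write $\nu(P,Q)=f^{\boldsymbol\lambda}Q$ for the estimate computed from $(P,Q)$. Let $P_i\ll Q_i$, $i\ge1$, be finitely supported pairs with summable masses. Under Assumption 1, they can be translated to disjoint supports so that
$$\Big\|\nu(P_I,Q)-\sum_{i\in I}\nu(P_i,Q_i)\Big\|\le\|P_I\|$$
for every schedule and every index set $I$. Here $Q=\sum_iQ_i$ and $P_I=\sum_{i\in I}P_i$.

*Proof.* Place the pairs successively. As the $J$th pair moves to infinity, the Gram matrix of the first $J$ supports tends to an invertible matrix with two diagonal blocks.

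By Eq. (2), the functions $R$ are equicontinuous on compact subsets of $(0,\infty)$. Also, $DK$ is similar to $D^{1/2}KD^{1/2}$ with $D$ fixed. We can therefore place the $J$th pair so that $R(DK)$ differs from its two-block limit by at most $2^{-J}$ in $\ell^1$ operator norm, for all schedules.

Summing these differences and using Eq. (3) proves the claim for the first $J$ pairs. For a fixed schedule, let $J\to\infty$. The estimates converge uniformly, and the series converges because $\|\nu(P_i,Q_i)\|\le T\|P_i\|\|Q_i\|$. ∎

**Proof of Theorem 1.** We build one finite family of pairs for each $j\ge1$.

Take $(\sigma_i,a_i)$ from Lemma 3 with $M=2^j$, and choose $\tau>0$ with $\tau\sum_i|a_i|\le2^{-j}$. The total variation of $|u_t|$ is at most $\sum_i|a_i|$. Hence, for all $x$ and $t$,
$$\Big|\tau\sum_{l\in\mathbb Z}|u_t(x-\tau l)|-\|u_t\|_1\Big|\le2^{-j}.\tag{7}$$
Eq. (2) and $\sum_ia_i=0$ give $|u_t(x)|=O(e^{-|x|})$, uniformly in $t$. Choose $L_j$ so that the terms with $|x-\tau l|>L_j$ contribute at most one to the weighted sum in Eq. (7).

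For $l\ge l_j$, apply Lemma 2 with coefficients $\tau a$, with $\Theta=e^{\tau l}$ and with $\gamma=l^{-2}$. For a constant schedule, the $l$th pair has
$$F=\tau|u_t(\log T-\tau l)|.$$
Take $l_j$ so large that each of the following quantities has sum at most $2^{-j}$ over $l\ge l_j$:
$$B\varepsilon,\qquad B\gamma e^{2L_j},\qquad \|Q\|,\qquad \int\beta^{2-1/j}dQ.$$
Require also that $y_j:=\tau l_j+L_j$ increases to infinity with $j$. Once all $y_j$ are chosen, retain in family $j$ only the finitely many $l\ge l_j$ with $\tau l\le y_{j+1}+L_j$.

By Lemma 2 and Eq. (7), the errors of the pairs in family $j$ sum to

- at most $3\cdot2^{-j}$ for every one-step schedule;
- at least $2^j-3$ for every constant schedule with $t\ge2$ and $\log T\in[y_j,y_{j+1}]$.

If necessary, add one pair with $P=0$ and a single atom to bring the total $Q$-mass to one. Glue all pairs by Lemma 4, and call the result $(P,Q)$. Then $0<\|P\|\le1$. The moment bounds give $\beta\in L^p(Q)$ for all $p<2$.

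Let $P^{(j)}$ be the part of $P$ belonging to family $j$. By Lemma 4, the one-step error of $(P^{(j)},Q)$ is at most $4\cdot2^{-j}$ for every $\lambda$. It tends to zero as $\lambda\to0$ by Eq. (4), because $dP^{(j)}/dQ$ is bounded. Linearity and dominated convergence give $\mathcal E(\lambda,1)\to0$.

For $t\ge2$ and $\log T\in[y_j,y_{j+1}]$, Lemma 4 and the disjointness of the supports give $\mathcal E(t/T,t)\ge2^j-4$. Normalizing $P$ preserves both limits, and Lemma 1 transfers them to samples.

Finally, Lemmas 2(b) and 4 bound $|\int f^{\boldsymbol\lambda}dQ|$ uniformly over schedules. So the positive part of $f^{\boldsymbol\lambda}$ diverges in norm whenever $f^{\boldsymbol\lambda}$ does. Taking positive parts is an $L^1$ contraction that fixes $\beta$, which gives the last claim. ∎

## C Proof of Theorem 3

All constants in this section are absolute. For ordered points on $\mathbb R$, direct inversion shows that $K^{-1}$ is a path Laplacian plus a diagonal matrix with entries in $[0,1]$. Neighbors at distance $b$ have conductance $1/(2\sinh b)$.

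### C.1 Upper bounds

We show that the linear map $\beta\mapsto f^{\boldsymbol\lambda}$ of a constant schedule satisfies
$$\|f^{\boldsymbol\lambda}\|_1\lesssim t^{1/4}\|\beta\|_1,\qquad\|f^{\boldsymbol\lambda}\|_p\lesssim(p-1)^{-1/4}\|\beta\|_p\quad(1<p\le2),\tag{8}$$
with norms taken under $Q$.

It suffices to treat finitely supported $Q$. Indeed, push $P$ and $Q$ forward by finite-valued maps that converge pointwise to the identity. This does not increase the $L^p$ norm of the ratio, and the estimates converge uniformly.

For finite support, $A=D^{-1}K^{-1}$ defines a symmetric sub-Markovian semigroup $e^{-uA}$, which contracts every $L^p(Q)$. Let $J_0,J_1$ be the Bessel functions and put
$$\Phi(u)=\mathbb EJ_0(2\sqrt{Su}),\qquad \varphi=-\Phi'.$$
The formula $\int_0^\infty e^{-uz}J_0(2\sqrt{Su})\,du=e^{-S/z}/z$ gives, with $h=1/\lambda$,
$$\int_0^\infty e^{-uz}\varphi(u)\,du=1-\Big(\frac z{z+h}\Big)^t,\qquad f^{\boldsymbol\lambda}=\int_0^\infty\varphi(u)e^{-uA}\beta\,du.$$
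Since $|J_0(x)|,|J_1(x)|\lesssim x^{-1/2}$ and $\mathbb ES^{\pm1/4}\lesssim T^{\pm1/4}$,
$$\int_0^U|\varphi|\lesssim(TU)^{1/4},\qquad|\Phi(u)|\lesssim(Tu)^{-1/4}.\tag{9}$$
Plancherel's theorem gives
$$\int_0^\infty u^2\varphi(u)^2du=\frac{t^2}{2\pi h}\int_{\mathbb R}\frac{\xi^2\,d\xi}{(1+\xi^2)^{t+1}}\lesssim\frac{\sqrt t}{h}.$$
Split $\int|\varphi|$ at $U=1/h$ and apply Cauchy–Schwarz to the tail. This yields $\int|\varphi|\lesssim t^{1/4}$, the first bound in Eq. (8).

A symmetric sub-Markovian semigroup extends holomorphically and contractively on $L^p$ to the sector $|\arg u|<\arccos|1-2/p|$ (Liskevich and Perelmuter, 1995). Cauchy's estimate therefore gives $\|uAe^{-uA}\|_{p\to p}\le(p-1)^{-1/2}$. Integrating by parts on $[U,\infty)$ and using Eq. (9),
$$\|f^{\boldsymbol\lambda}\|_p\lesssim\big[(TU)^{1/4}+1+(p-1)^{-1/2}(TU)^{-1/4}\big]\|\beta\|_p.$$
The choice $TU=1/(p-1)$ proves the second bound.

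For bounded $t_n$, consistency follows from Eq. (8), Eq. (4), the density of $L^2$ in $L^1$, and Lemma 1.

For $q\ge1/4$, we use the decomposition of Yano (1951). Let $\beta_j=\beta\mathbf 1\{2^j\le\beta<2^{j+1}\}$ and $m_j=\|\beta_j\|_1$. With $p=1+1/j$,
$$\|\beta_j\|_p\le2m_j^{j/(j+1)}\le4m_j+2^{1-j}.$$
By Eq. (8), the image of $\beta_j$ has $L^1$ norm $O(j^{1/4}(m_j+2^{-j}))$, uniformly in $\lambda$ and $t$. These bounds are summable. The tail of $\beta$ thus contributes uniformly little, and its bounded part converges by Eq. (4). Lemma 1 gives consistency.

### C.2 Lower bounds

**Lemma 5.** There are constants $c,c',M_0>0$ with the following property. Fix a finitely supported probability measure $Q_0$, a number $\eta\in(0,1)$ and an integer $M\ge M_0$. For all sufficiently large $T$ and all $t\ge c'M$, there is a finitely supported probability measure $Q=(1-\eta)Q_0+\eta Q'$ with an atom $y$ such that
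$$Q(\{y\})\ge\frac{\eta}{2M^{M+2}},\qquad\mathcal E(t/T,t)\ge cM^{1/4}\quad\text{for }P=\delta_y.$$

*Proof.* For $0\le l<M$, give the point $x_l=M^{-l}$ the weight $w_l=M^l$. Give the point $0$ the weight $M^{M+2}$. Let $Z$ be the total weight and $W$ the diagonal matrix of all $M+1$ weights.

Fix $z\notin\operatorname{supp}Q_0$. Let $Q'$ be the image of the normalized weights under
$$x\mapsto z+\frac{Zx}{2\eta T},$$
and let $y$ be the image of $x_0$.

The matrix $D$ does not depend on $T$. As $T\to\infty$, the formula for $K^{-1}$ gives
$$(TDK)^{-1}\to0\oplus\Delta W^{-1}.$$
Here $\Delta$ is the path Laplacian on $0,x_{M-1},\dots,x_0$ whose conductances are the reciprocal gaps.

By Eq. (3), the error measure is $\rho_t((TDK)^{-1})\delta_y$, where $\rho_t(x)=(1+1/(tx))^{-t}$ and $\rho_t(0)=0$. These functions are equicontinuous on $[0,\infty)$ by Eq. (2). Hence the error measure tends to $\rho_t(\Delta W^{-1})\delta_{x_0}$, uniformly in $t$.

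The kernel of $\Delta W^{-1}$ is spanned by the vector of all weights. Describe measures of total mass zero by their coordinates at $x_0,\dots,x_{M-1}$. The Green matrix of $\Delta$ grounded at $0$ is $K_0=(\min(x_l,x_j))_{l,j}$. On these measures, the inverse of $\Delta W^{-1}$ is therefore
$$\operatorname{diag}(w)K_0-ww^\top K_0/Z=V+E,\qquad V_{lj}=\mathbf 1\{l\ge j\}.$$
The entries of $\operatorname{diag}(w)K_0$ above the diagonal are $M^{l-j}$, and the rank-one term has norm $O(M^{-3/2})$. So $\|E\|_{\ell^2\to\ell^2}=O(1/M)$.

Let $S'=S/T$, which has mean one and variance $1/t$. The limiting error has coordinates
$$\mathbb E\,e^{-S'(V+E)}(\mathbf e_0-w/Z).$$
Since $V+V^\top\succeq0$, the matrices $e^{-sV}$ contract $\ell^2$, and
$$\|e^{-s(V+E)}-e^{-sV}\|\le e^{s\|E\|}-1.$$
Also $\mathbb Ee^{S'\|E\|}\le(1-\|E\|)^{-1}$. The limiting error is thus within $O(1)$ in $\ell^1$ of $\mathbb E\,e^{-S'V}\mathbf e_0$.

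The $l$th entry of $e^{-sV}\mathbf e_0$ is the coefficient of $\xi^l$ in $e^{-s/(1-\xi)}$. It equals $e^{-s}L_l^{(-1)}(s)$, with $L_l^{(-1)}$ a Laguerre polynomial. Fejér's formula (Szegő, 1975, Theorem 8.22.1) states, uniformly for $s\in[1/2,2]$, that
$$e^{-s}L_l^{(-1)}(s)=\pi^{-1/2}e^{-s/2}s^{1/4}l^{-3/4}\cos\big(2\sqrt{ls}+\tfrac\pi4\big)+O(l^{-5/4}).$$
Consequently $\|e^{-V}\mathbf e_0\|_1\gtrsim M^{1/4}$ for large $M$. For $s\in[1/2,2]$, it also gives
$$\|(e^{-sV}-e^{-V})\mathbf e_0\|_1\lesssim|s-1|M^{3/4}+1.$$
Outside this interval the difference is at most $2\sqrt M$, and $S'$ falls there with probability at most $4/t$. The expected difference is therefore
$$O\big(M^{3/4}t^{-1/2}+1+\sqrt M/t\big).$$
Taking $c'$ and $M_0$ large proves the lemma. ∎

The choice $M=\lfloor t/c'\rfloor$ proves the lower bound in Part 1 for large $t$. For bounded $t$, use $\mathcal E(\lambda,t)\to1$ as $\lambda\to\infty$.

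For Part 2, suppose that $t_n$ is unbounded and $q<1/4$. We construct $Q_j=(1-\eta_j)Q_{j-1}+\eta_jQ'_j$, atoms $y_j$ and increasing indices $n_j$. We require that, for all $i\le j$, the error of $(\delta_{y_i},Q_j)$ under the $n_i$th schedule exceeds
$$i\,\log^q\big(e+1/Q_j(\{y_i\})\big).$$
First choose $\eta_j\le2^{-j}$ so small that the earlier strict inequalities persist for any $Q'_j$. Next choose $M$ with $cM^{1/4}>j\log^q(e+2M^{M+2}/\eta_j)$, which is possible because $q<1/4$. Finally choose $n_j$ so that Lemma 5 applies.

The $Q_j$ converge in total variation to some $Q$ that charges every $y_i$, and the inequalities persist in non-strict form. In the Orlicz space $L\log^qL(Q)$, the density of $\delta_{y_i}$ has norm at most $\log^q(e+1/Q(\{y_i\}))$. The error operators from this space to $L^1(Q)$ therefore have unbounded norms.

By the Banach–Steinhaus theorem, some function in this space has unbounded errors, and so does its positive or negative part. Normalize that part to obtain $\beta$. By Lemma 1, the estimator is inconsistent for this pair. ∎

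## D Proof of Theorem 4

**Parts 1 and 2.** For the geometric schedule, Eq. (5) gives
$$|c_j|\le\prod_{l\ge1}(1-2^{-l})^{-1}\ \prod_{l=1}^{t-j}(2^l-1)^{-1}.$$
The first product is below $3.463$, and the second sums over $j$ to less than $2.385$. Hence $\Gamma<8.3$.

Moreover, $c_j\to0$ as $t\to\infty$ for each fixed $j$. If $\mathcal E(\lambda,1)\to0$, it follows that
$$\mathcal E(\boldsymbol\lambda)\le\sum_j|c_j|\,\mathcal E(2^{-j},1)\to0.$$
The candidates form an admissible grid, so Lemma 1 proves Part 2.

**Part 3.** Choose $t$ with $2^t\asymp n^{\alpha/(2s\alpha+1)}$. The exponent lies in $(0,1/2)$, so this iterate is a candidate for large $n$. Keeping only the last $\lceil s\rceil$ factors of $R$ gives
$$\|f_t-\beta\|_{L^2(Q)}=\|C^sR(C)v\|_{\mathcal H}=O(T^{-s}).$$

On the event $\Omega$ of Appendix A, we have $C+1/T\preceq2(\hat C+1/T)$. Since $T_j\ge T/2$, Eq. (6) gives
$$\|\hat f_t-f_t\|_{L^2(Q)}\le\frac4T\sum_jh_j\|(C+1/T)^{-1/2}\xi_j\|_{\mathcal H}.$$
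Decompose
$$\xi_j=[\hat\mu-\mu-(\hat C-C)\beta]+(\hat C-C)(\beta-f_j).$$
Because $\|\beta-f_j\|_{L^2(Q)}\le\|\beta\|_{\mathcal H}h_j^{-1/2}$,
$$\mathbb E\|(C+1/T)^{-1/2}\xi_j\|_{\mathcal H}\le\sqrt{\mathrm{df}_{1/T}/n}+\|\beta\|_{\mathcal H}\sqrt{T/(nh_j)}.$$
Summing over $j$ shows that this candidate has squared error $O_{\mathbb P}(T^{-2s}+T^{1/\alpha}/n)$, which is the claimed rate.

It remains to account for validation. We have $\|f_j\|_{\mathcal H}\le\|\beta\|_{\mathcal H}$, so Eq. (6) gives
$$\|\hat f_t-f_t\|_{\mathcal H}\le T\big(\|\hat\mu-\mu\|_{\mathcal H}+\|\hat C-C\|\,\|\beta\|_{\mathcal H}\big)=o_{\mathbb P}(1)$$
simultaneously for all candidates. They are therefore uniformly bounded with probability tending to one.

Condition on such training samples, and put $d_t=\|\hat f_t-\beta\|_{L^2(Q)}$. The validation criterion at $\hat f_t$, minus its value at $\beta$, has mean $d_t^2/2$ and variance $O(d_t^2/n)$. There are $O(\log n)$ candidates. By Chebyshev's inequality and a union bound, all deviations are at most $Yd_t$ for a common $Y=O_{\mathbb P}(\sqrt{\log n/n})$.

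The selected index $\hat t$ thus satisfies
$$d_{\hat t}^2/2-Yd_{\hat t}\le d_t^2/2+Yd_t$$
for every candidate $t$. Hence $d_{\hat t}\le d_t+2Y$. Since $\log n/n$ is of smaller order than the claimed rate, Part 3 follows. ∎
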